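\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M_1}
\newcommand{\one}{\mathbf 1}
\newcommand{\gl}{\underline g}
\newcommand{\gu}{\overline g}
\newcommand{\nl}{\underline n}
\newcommand{\nh}{\overline n}

\title{Robust Comparative Statics along the Path of\\ Misspecified Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ghosh (2024) gives conditions under which a positive shock raises the least and greatest Berk--Nash equilibrium models of a misspecified Markov decision process. We prove comparative statics for the outcome that learning actually produces. A forward-looking Bayesian whose preferences receive a strict positive shock at date $T$ is compared with the same agent left unshocked. The environment is compact, monotone, identified and mixing, likelihoods are continuous and positive, and either the parameter is scalar or higher parameters induce higher actions. With probability at least $1-Ce^{-cT}$, every long-run belief of the shocked agent dominates every long-run belief of the unshocked one. Neither is assumed to converge. For all but countably many shock sizes in an interval, her long-run beliefs tend, as $T\to\infty$, to the least new equilibrium model above the unshocked beliefs. Examples show that the exponential order is exact and that strictness, mixing and the restriction in higher dimensions cannot be dropped.

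\medskip
\noindent\emph{JEL classification:} C61, D83, D90
\end{abstract}

\begin{quote}\small
\emph{\dots the problem of stability of equilibrium is intimately tied up with the problem of deriving fruitful theorems in comparative statics.}\hfill Samuelson (1947)
\end{quote}

\section{Introduction}

An agent who learns with a wrong model can settle in more than one place. Her beliefs guide her actions, her actions generate her data, and different early experiences can confirm different beliefs. To predict how she responds to a subsidy or a fall in costs, one must therefore deal with multiple steady states.

The setting is that of Esponda and Pouzo (2021). The agent sees a state $s$, chooses an action $x$, and moves to a state $s'$ drawn from $Q(\cdot|s,x)$. She holds a belief $\mu$ over models $\{Q_\theta:\theta\in\Theta\}$, none of which need equal $Q$, and solves
\begin{equation}\label{bellman}
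V_p(s,\mu)=\max_{x}\int\{u_p(s,x,s')+\beta_pV_p(s',\mu')\}\,\bar Q_\mu(ds'|s,x).
\end{equation}
Here $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$, $\mu'$ is the Bayesian update, and $p$ indexes her preferences. The steady-state concept is Berk--Nash equilibrium.

The main result of Ghosh (2024), his Theorem 2, concerns a monotone environment with a scalar parameter. It says that a shock which raises optimal actions also raises the least and greatest equilibrium models. The agent, however, need not be near either of these. Both may stay fixed while the equilibria between them move in opposite directions. Ghosh's concluding section leaves open how a shock affects the posteriors and state--action frequencies generated by (\ref{bellman}), where the agent may experiment. It also proposes an extension to vector parameters.

We address both questions. Let the shock arrive, unanticipated, at date $T$, and compare the agent's future with the future she would have had without it. Theorem \ref{main}, our main result, shows that outside an event of probability $Ce^{-cT}$,
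\[
\limsup_{t\to\infty}\ (\text{posterior mean without the shock})\ \le\ \liminf_{t\to\infty}\ (\text{posterior mean with the shock}).
\]
It also locates the new outcome. For late shocks of all but countably many sizes, it is approximately the least new equilibrium model above the left side. For a scalar parameter, the effect of beliefs on actions may have any sign. For a vector parameter, we require that higher parameters induce higher actions. We do not assume that equilibria are isolated or stable, that policies are continuous, or that learning converges.

We keep Ghosh's monotonicity and identification hypotheses, in a weaker form, and add three. Likelihoods are continuous and positive, the state forgets its initial value, and the shock outweighs small differences in the believed model. The conclusion can fail without either of the last two.

Three further results accompany the main one. Theorem \ref{static} gives the comparison of extremal equilibria in both of our cases. When higher parameters induce higher actions, Theorem \ref{freq} orders long-run frequencies, and approximately orders the two agents at every date. When a higher scalar parameter induces lower actions, part (b) of Ghosh's theorem asserts that the extremal equilibrium distributions fall. We give a counterexample, and Theorem \ref{neg} shows that under our assumptions a strict shock never lowers them.

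\medskip\noindent\textbf{Related literature.} Berk--Nash equilibrium is due to Esponda and Pouzo (2016, 2021), building on Berk (1966). For repeated static problems, Esponda, Pouzo and Yamamoto (2021) approximate action frequencies by a differential inclusion and analyze the scalar case. Our Lemmas \ref{avg} and \ref{scalar} adapt their approach to a controlled state. Esponda and Pouzo (2025) bound long-run play by a rationalizable set without assuming convergence. Echenique and Li (2025) study a career-concerns model with a scalar parameter and regular equilibria. They order the sets of stable equilibria in the weak set order and show that learning converges to these sets. Our result compares the realized outcomes of two learners who share a past.

The idea that adjustment after a shock leads upward from the old equilibrium is the correspondence principle of Echenique (2002); Kwong (2014) develops it for cooperative differential equations. Those dynamics are deterministic, and the benchmark is an equilibrium. Our benchmark is the entire future of a random process. The arguments for extremal fixed points behind Theorem \ref{static} are standard (Vives 1990; Milgrom and Roberts 1990, 1994; Hopenhayn and Prescott 1992). Acemoglu and Jensen (2015) and Che, Kim and Kojima (2019) treat spaces that are not lattices.

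Our ordering of whole limit sets is modeled on the limit set dichotomy of Hirsch (1985). Its proof uses the chain recurrence of limit sets, a basic idea in stochastic approximation (Bena\"im, Hofbauer and Sorin 2005). Bena\"im and Faure (2012) prove convergence results for smooth, irreducible cooperative dynamics with nondegenerate noise. We impose none of these three conditions.

\medskip\noindent\textbf{Outline.} Section 2 gives the framework and Section 3 two examples. Section 4 states the results, Section 5 applies them and tests their hypotheses, and Section 6 concludes. Appendix A collects preliminaries and Appendix B contains the proofs.

\section{General Framework}

The state space $S$ and the action space $X$ are compact sublattices of Euclidean spaces, and $z=(s,x)\in Z=S\times X$. The parameter set $\Theta\subset\R^d$ is compact. Vectors carry the coordinatewise order and the maximum norm $|\cdot|$, and $\one=(1,\dots,1)$. Upper and lower limits are coordinatewise. Words such as ``increasing'' and ``raises'' are meant weakly. The space $\M(Y)$ of probability measures on $Y$ carries the weak topology and the usual stochastic order $\preceq$.

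We maintain the following regularity conditions. The true transition function $Q$ is weakly continuous. The models have the form
\[
Q_\theta(ds'|z)=f_\theta(s'|z)R(ds'|z),
\]
where $R$ is a weakly continuous transition function and $f$ is jointly continuous and strictly positive. The prior $\mu_0$ has full support. A \emph{primitive} $p\in P\subset[0,\infty)$, where $0\in P$, specifies a continuous payoff $u_p$ and a discount factor $\beta_p\in[0,1)$. It does not affect $Q$ or the models.

Bayes' rule is continuous under these conditions, so the contraction mapping theorem gives a unique continuous solution of (\ref{bellman}). The \emph{regret} $\Delta_p(s,x,\mu)\ge0$ is $V_p(s,\mu)$ minus the maximand at $x$, and it is continuous too. A point mass $\delta_\theta$ is never revised, so
\[
G_p(s,\theta)=\{x:\Delta_p(s,x,\delta_\theta)=0\}
\]
is the optimal policy correspondence of an agent who is sure of $\theta$.

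For $m\in\M(Z)$, let $m_S$ be its state marginal and let $mQ=\int Q(\cdot|z)\,m(dz)$. Define
\[
\Pi=\{m:m_S=mQ\},\qquad F_p(\theta)=\Big\{m\in\Pi:\int\Delta_p(z,\delta_\theta)\,m(dz)=0\Big\}.
\]
Thus $\Pi$ consists of the stationary distributions, and $F_p(\theta)$ of those in which actions are optimal given $\theta$. Fit is measured by the continuous function
\[
K(m,\theta)=-\iint\ln f_\theta(s'|z)\,Q(ds'|z)\,m(dz).
\]
Whenever the weighted Kullback--Leibler divergence is finite, it differs from $K$ by a term independent of $\theta$. We shall assume that $K(m,\cdot)$ has a unique minimizer $b(m)$, the \emph{best fit}, for each $m\in\Pi$.

\begin{definition}
A \emph{Berk--Nash equilibrium} at $p$ is a distribution $m\in\Pi$ with $m\in F_p(b(m))$. Its \emph{equilibrium model} is $b(m)$. The set of equilibrium models is $E_p$.
\end{definition}

\begin{definition}
The \emph{baseline learner} chooses actions with $\Delta_0(s_t,x_t,\mu_t)=0$ at all dates $t=0,1,\dots$. The \emph{$(p,T)$-learner} shares her history up to and including $s_T$, and chooses actions with $\Delta_p(s_t,x_t,\mu_t)=0$ for $t\ge T$. Given either learner's own past, her next state is drawn from $Q$.
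\end{definition}

Ties may be broken in any way. The learners live on one probability space, and their dependence after date $T$ is unrestricted. The baseline learner's posterior mean and empirical frequency are
\[
\theta_t=\int\theta\,\mu_t(d\theta),\qquad m_t=\frac1t\sum_{r<t}\delta_{z_r}.
\]
Those of the $(p,T)$-learner are $\theta^{p,T}_t$ and $m^{p,T}_t$. By Lemma \ref{avg}, posteriors concentrate around their means, so the means describe long-run beliefs completely.

\section{Motivating Examples}

\begin{example}[Neglected effects of effort]
An agent works on $d$ tasks. The state $s\in\{0,1\}^d$ records the latest successes, and $x\in[0,1]^d$ is effort. Tasks succeed independently, with probabilities $q(s,x)\in\Theta=[\frac14,\frac34]^d$, where $q$ is continuous and increasing. The agent instead attributes success to a fixed vector of abilities: model $\theta$ sets the probabilities equal to $\theta$. For a vector $a$ and a matrix $A$, her payoff is
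\[
u_p=\one\cdot s'+x\cdot(a+As'+p\one)-\tfrac12\,x\cdot x,
\]
so $p$ is a subsidy to effort. We ask whether the subsidy raises her long-run view of her abilities.
\end{example}

\begin{example}[Better but noisier news]
Let $X=\{0,1,2\}$, $\Theta=[\frac14,\frac34]$ and $s'=(y_0,y_1,y_2,y_3)\in\{0,1\}^4$. Whatever the state and action, $y_0=0$, $y_1=1$, and $y_2,y_3$ are independent Bernoulli$(\frac78)$ variables. The agent thinks that action 0 makes $y_0$ a Bernoulli$(\theta)$ trial, that action 1 does so for $y_1$, and that action 2 does so for both $y_2$ and $y_3$. She regards the remaining coordinates as fair coins, and all four as independent. The three actions pay $\frac12$, $y_1$ and $y_2-1+p$, with $P=\{0,1.1\}$. The discount factor is $0.01$ and the prior mean is at least $0.6$. The shock moves her to an action whose news is better on average but less certain.
\end{example}

\section{Main Results}

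\begin{assumption}\label{a1}
$Q(\cdot|z)$ is increasing in $z$. Each set $G_p(s,\theta)$ has a least element $\gl_p(s,\theta)$ and a greatest element $\gu_p(s,\theta)$, and both are increasing in $s$.
\end{assumption}

Ghosh also assumes a monotone $Q$. The second sentence is the conclusion of his Lemma 1, which he derives from his supermodularity Assumptions 1 and 2.

\begin{assumption}\label{a2}
For every $m\in\Pi$, $K(m,\cdot)$ has a unique minimizer $b(m)$, and $b$ is increasing on $\Pi$.
\end{assumption}

His Assumptions 3 and 4 impose this on all of $\M(Z)$.\footnote{We read his single-crossing condition with the orientation that makes the best fit increasing, which is how he uses it.} By restricting it to $\Pi$, we do not need a single state--action pair to identify the whole parameter.

For a policy $g:S\to X$, write $Q_g(\cdot|s)=Q(\cdot|s,g(s))$.

\begin{assumption}\label{a3}
For each $p$ and $\theta$, with $g=\gl_p(\cdot,\theta)$, and each continuous increasing $\varphi:S\to\R$, we have $Q_g^k\varphi(\max S)-Q_g^k\varphi(\min S)\to0$ as $k\to\infty$.
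\end{assumption}

A one-step version of the mixing condition of Hopenhayn and Prescott (1992) suffices. Suppose that $Q(\{s'\ge s^*\}|\min Z)\ge\eta$ and $Q(\{s'\le s^*\}|\max Z)\ge\eta$ for some $s^*\in S$ and $\eta>0$. Under Assumption \ref{a1}, each application of $Q_g$ then multiplies the oscillation of an increasing function by at most $1-\eta$.

\begin{definition}
The shock from $p$ to $p'$ is \emph{positive} if $\gl_p\le\gl_{p'}$ and $\gu_p\le\gu_{p'}$. It is \emph{strict}, with margin $\kappa>0$, if
\[
\gu_p(s,\theta)\le\gl_{p'}(s,\theta')\quad\text{for all $s$, whenever }|\theta-\theta'|\le\kappa.
\]
\emph{Feedback is positive} if $\Theta$ is a sublattice of $\R^d$ and all $\gl_p,\gu_p$ are increasing in $\theta$. It is \emph{negative} if $d=1$ and they are all decreasing in $\theta$.
\end{definition}

A positive shock in Ghosh's sense, the strong set order, is positive in ours. A shock is strict if $\gu_p<\gl_{p'}$ everywhere in every coordinate. If $X$ is finite, $\gu_p\le\gl_{p'}$ is enough.\footnote{If there is no margin, there are $x_j\in G_p(s_j,\theta_j)$ and $x_j'\in G_{p'}(s_j,\theta_j')$ with $x_j\not\le x'_j$ and $|\theta_j-\theta_j'|\to0$. Since the graphs of $G_p$ and $G_{p'}$ are compact, a convergent subsequence contradicts either condition.} These conditions concern only an agent who is sure of her model. We assume no monotonicity of the policy that solves (\ref{bellman}).

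\begin{theorem}\label{static}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that $d=1$ or feedback is positive. Then $E_p$ has a least and a greatest element, and a positive shock raises both. Almost surely, all limit points of $\theta_t^{p,T}$ lie between them. Under positive feedback there are also a least and a greatest Berk--Nash equilibrium, and a positive shock raises both.
\end{theorem}

For $d=1$, the statements about equilibria are the first assertion and part (a) of Ghosh's Theorem 2. They confine the two learners to ranges that may overlap or even coincide. Our main theorem separates the learners. Let
\[
\theta^+=\limsup_{t\to\infty}\theta_t .
\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, that $d=1$ or feedback is positive, and that every increase within $P$ is a strict shock. Almost surely, for every $p>0$ in $P$ the set $\{\theta\in E_p:\theta\ge\theta^+\}$ has a least element $e(p)$, and $e$ is increasing. Moreover:
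\begin{enumerate}
\item[(a)] For each $p>0$ there are $C,c>0$ such that, for every $T$,
\[
\Pr\Big(\limsup_{t\to\infty}\theta_t\le e(p)\le\liminf_{t\to\infty}\theta^{p,T}_t\Big)\ge1-Ce^{-cT}.
\]
\item[(b)] For each $p'>p>0$, almost surely $\limsup_t\theta_t^{p,T}\le e(p')$ for all large $T$.
\item[(c)] If $P$ is an interval, then for all but countably many $p$,
\[
\lim_{T\to\infty}\limsup_{t\to\infty}|\theta_t^{p,T}-e(p)|=0\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

The function $e$ is random, because it depends on where the baseline learner goes. The constants $C$ and $c$ depend neither on tie-breaking nor on the dependence between the learners.

\medskip\noindent\textbf{Short proof sketch.} The first step shows that, outside an exponentially unlikely event, frequencies after date $T$ drift toward $F_p$ evaluated at the current best fit. The rest is deterministic. If $d=1$, each limit point of the baseline learner is an equilibrium model, and the shocked learner is pushed up to it from below. Under positive feedback, the two frequencies stay nearly ordered at equal dates. This alone does not suffice, since two oscillating paths can be ordered at every date and still overlap. We therefore close each path into an approximate loop and run the loops together. This shows that any nearly ordered pair of limit points is exactly ordered. Since limit sets are connected, all pairs are ordered. For (b), we repeat the comparison against an agent who rests at an equilibrium of $p'$.

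\medskip
Under positive feedback, the comparison extends to behavior and to finite dates.

\begin{theorem}\label{freq}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, feedback is positive, and the shock from $0$ to $p$ is strict. Fix $\eta>0$ and a continuous increasing $\varphi:Z\to\R$. There are $C,c>0$ such that, for every $T$, with probability at least $1-Ce^{-cT}$:
\begin{enumerate}
\item[(a)] every limit point of $m_t^{p,T}$ dominates every limit point of $m_t$;
\item[(b)] $\theta_t^{p,T}\ge\theta_t-\eta\one$ and $\int\varphi\,dm_t^{p,T}\ge\int\varphi\,dm_t-\eta$ at every date $t\ge1$.
\end{enumerate}
\end{theorem}

Under negative feedback, the date of the shock does not matter for the ordering of long-run beliefs.

\begin{theorem}\label{neg}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, feedback is negative, and the shock from $0$ to $p$ is strict. Then $\max E_0\le\min E_p$, and $\limsup_t\theta_t\le\liminf_t\theta_t^{p,T}$ almost surely for every $T\ge0$. If $m$ and $m'$ are equilibria at $0$ and $p$ with $m'\preceq m$, then $m'=m$.
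\end{theorem}

\section{Analysis of Examples}

\noindent\textbf{Example 1 (contd.).} The best fit is $b(m)=\int q\,dm$. The optimal action given $\theta$ is the projection of $a+A\theta+p\one$ onto $[0,1]^d$. Every state has probability at least $4^{-d}$ in the next period. Hence Assumptions \ref{a1}--\ref{a3} hold. Every increase from $p$ to $p'$ is strict, because $|A(\theta-\theta')|\le p'-p$ when $|\theta-\theta'|$ is small. Theorem \ref{main} therefore applies if $d=1$ or if $A$ has nonnegative entries.

\emph{Fixed extremal equilibria.} Let $d=1$, $a=-2$, $A=4$ and $P=[0,\frac18]$. Let $q$ depend only on $x$, with $q(0)=\frac14$, $q(1)=\frac34$, and $q(x)=\frac58+\frac18(x-\frac12)$ on $[\frac14,\frac34]$. The extremal equilibrium models are $\frac14$ and $\frac34$ for every $p$, so they show no effect of the subsidy. On the event that the baseline belief tends to the equilibrium $\frac58$, Theorem \ref{main} gives the prediction $e(p)=\frac58+\frac p4$.

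\emph{Negative feedback.} Let $d=1$, $a=\frac34$, $A=-1$, $q=\frac14+\frac x2$ and $P=[0,\frac14]$. Ghosh's Assumptions 1--4 hold, and higher beliefs lower the action. The unique equilibrium has effort $(1+2p)/3$. Effort and the success rate both rise strictly with $p$, contrary to part (b) of his Theorem 2.

\emph{Vector parameters.} Let $d=2$, $a=(0,2)$, $q_i=\frac14+\frac{x_i}2$ and $P=[0,1]$, and let $A_{21}=-4$ be the only nonzero entry of $A$. The unique equilibrium has effort $(p,1-p)$ and model $(\frac14+\frac p2,\frac34-\frac p2)$. The second coordinate falls, so Theorems \ref{static} and \ref{main} fail for $d=2$ if positive feedback is dropped.

\emph{Strictness.} Let $d=1$ and $q=\frac14+\frac x2$, and replace the payoff by zero. Every shock is positive. Both learners may alternate between $x=0$ and $x=1$ in runs that are long relative to their past. Both posterior means then have lower limit $\frac14$ and upper limit $\frac34$, so Theorem \ref{main}(a) fails.

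\emph{Mixing.} Let $d=1$ and allow only one action, so that every shock is strict. Add a state coordinate $w\in[0,1]$, with $w_0=\frac12$, whose log-odds follow a simple symmetric random walk; the points $0$ and $1$ are absorbing. The agent knows this law, and $q=\frac14+\frac w2$. Assumptions \ref{a1} and \ref{a2} hold. By the arcsine law and the Hewitt--Savage zero--one law, the fraction of time for which the walk is positive has lower limit $0$ and upper limit $1$ almost surely. So does the average of $w$, since the walk spends a vanishing fraction of time in any bounded set. Both posterior means again oscillate between $\frac14$ and $\frac34$.

\medskip\noindent\textbf{Example 2 (contd.).} Up to constants, the expected log-likelihoods of the three actions are $\ln(1-\theta)$, $\ln\theta$ and $\frac74\ln\theta+\frac14\ln(1-\theta)$. They are strictly concave. Their derivatives, multiplied by $\theta(1-\theta)$, satisfy $-\theta\le1-\theta\le\frac74-2\theta$ on $\Theta$. This gives Assumption \ref{a2}. An agent who is sure of $\theta$ switches from action 0 to action 1 at $\theta=0.5$ before the shock, and from action 0 to action 2 at $\theta=0.4$ after it. Since $Q$ is constant, Assumptions \ref{a1} and \ref{a3} hold. Feedback is positive, and the shock is strict with margin $0.05$.

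Discounted continuation values differ by at most $0.01\cdot2.1/0.99<0.1$, so no learner gives up $0.1$ in current expected payoff. The baseline learner therefore always chooses action 1, sees only successes, and has $\theta_t\to\frac34$. After the shock, action 1 is never chosen.

Fix $N$ such that the prior, updated on $N$ failures, has mean at most $0.3$. With probability $64^{-(3T+N)}$, we have $y_2=y_3=0$ in the first $3T+N$ periods after the shock. The shocked learner has then seen $T$ successes and at least $3T+N$ failures. Since $\theta(1-\theta)^3$ is decreasing on $\Theta$, her posterior mean is at most $0.3$. From then on she chooses action 0 and sees only failures, so $\theta^{p,T}_t\to\frac14$.

Thus the exponential order in Theorem \ref{main}(a) cannot be improved, however the learners are coupled. Moreover, there is no $T$ at which the law of the shocked limit dominates that of the baseline limit.

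\section{Concluding Remarks and Extensions}

Under our assumptions, the comparative statics of an experienced learner do not require the analyst to select an equilibrium. Her own history does the selecting, and with high probability a strict shock moves her upward from there. We close with two limitations.

\medskip\noindent\textbf{Identification.} A unique best fit makes the posterior concentrate, which removes the value of experimentation in the long run. Our proof does not cover persistent ties between models.

\medskip\noindent\textbf{Other environments.} We have considered shocks to preferences on compact spaces. A shock to $Q$ or to the models changes the best-fit map itself, and unbounded states call for tail estimates. We do not treat these cases.

\appendix
\section{Mathematical Preliminaries}

For a compact Euclidean set $Y$, $m\preceq m'$ means that $\int\varphi\,dm\le\int\varphi\,dm'$ for all bounded increasing Borel $\varphi$. Continuous increasing $\varphi$ suffice, and $\preceq$ is a closed partial order on $\M(Y)$ (Kamae, Krengel and O'Brien 1977). By compactness, monotone sequences converge. The order is preserved by mixtures, increasing Borel maps and increasing transition functions.

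Let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of $C(Z)$, and put $\|m\|^2=\sum_j4^{-j-1}(\int\varphi_j\,dm)^2$. This inner-product norm metrizes $\M(Z)$ and gives it diameter less than one. The set $\Pi$ is compact and convex, and nonempty by Lemma \ref{order}. The nearest-point projection onto $\Pi$ is therefore well defined and $1$-Lipschitz. By the maximum theorem, $b$ is continuous on $\Pi$. Let $\omega$ be its modulus of continuity.

We use the Azuma--Hoeffding inequality: a martingale with $N_0=0$ and increments bounded by $B$ satisfies $\Pr(|N_t|\ge\xi t)\le2\exp(-\xi^2t/(2B^2))$.

\section{Proofs}

Assumptions \ref{a1} and \ref{a2} hold throughout. Part (i) proves six lemmas, part (ii) proves Theorems \ref{static} and \ref{main}, and part (iii) proves Theorems \ref{freq} and \ref{neg}.

\subsection*{(i) Auxiliary Lemmas}

\begin{lemma}\label{order}
$F_p$ has a closed graph and convex values. Each $F_p(\theta)$ has a least element $\nl_p(\theta)$ and a greatest element $\nh_p(\theta)$. If $\gl_p(\cdot,\theta)\le\gl_{p'}(\cdot,\theta')$, then $\nl_p(\theta)\preceq\nl_{p'}(\theta')$, and likewise for greatest elements. Under Assumption \ref{a3}, $\gu_p(\cdot,\theta)\le\gl_{p'}(\cdot,\theta')$ implies $\nh_p(\theta)\preceq\nl_{p'}(\theta')$.
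\end{lemma}

\begin{proof}
The first sentence follows from the continuity of $\Delta_p$ and $Q$. Let $g=\gl_p(\cdot,\theta)$. Its coordinates are lower semicontinuous, because $G_p$ has a closed graph, so $g$ is Borel. Write $\nu\otimes g$ for the image of $\nu\in\M(S)$ under $s\mapsto(s,g(s))$. Both $\nu\otimes g$ and $\nu Q_g=(\nu\otimes g)Q$ are increasing in $\nu$.

Hence $\nu_k=\delta_{\min S}Q_g^k$ increases, and $\nu_k\otimes g$ increases to a limit $n$. This limit has zero regret, and $n_S=\lim\nu_{k+1}=nQ$. So $n\in F_p(\theta)$.

Let $m\in\Pi$ be carried by $\{x\ge g(s)\}$. Then $m\succeq m_S\otimes g$, so $m_S\succeq m_SQ_g$. By induction $m_S\succeq\nu_k$ for all $k$, and thus $m\succeq n$. This shows that $n$ is least, and it also gives the comparison of least elements. Greatest elements are symmetric.

For the last claim, use this construction with $g=\gl_{p'}(\cdot,\theta')$, so that $n=\nl_{p'}(\theta')$. The measure $m=\nh_p(\theta)$ is carried by $\{x\le g(s)\}$, so $m_S\preceq\delta_{\max S}Q_g^k$ for all $k$. Assumption \ref{a3} gives $m_S\preceq\lim\nu_k=n_S$. Hence $m\preceq m_S\otimes g\preceq n_S\otimes g\preceq n$.
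\end{proof}

Under Assumption \ref{a3}, a strict shock from $p$ to $p'$ with margin $\kappa$ therefore satisfies
\begin{equation}\label{margin}
w\preceq w'\quad\text{for all }w\in F_p(\theta),\ w'\in F_{p'}(\theta'),
\end{equation}
whenever $|\theta-\theta'|\le\kappa$. Under positive feedback, (\ref{margin}) holds whenever $\theta\le\theta'+\kappa\one$. Indeed, in that case $\nh_p(\theta)\preceq\nh_p(\theta\vee\theta')$ and $|(\theta\vee\theta')-\theta'|\le\kappa$.

We next isolate the one property of learning that we need. A \emph{path} is a family $n_t\in\Pi$, indexed by real $t\ge1$, with $\|n_{t'}-n_t\|\le1-t/t'$ for $t\le t'$. It is \emph{$(\varepsilon,T)$-accurate} for $p$ if, whenever $T\le t\le t'$,
\begin{equation}\label{acc}
\Big\|n_{t'}-\frac t{t'}\,n_t-\Big(1-\frac t{t'}\Big)w\Big\|\le\varepsilon
\end{equation}
for some $w$ in the convex hull of
\[
\bigcup\big\{F_p(\theta):|\theta-b(n_r)|\le\varepsilon\text{ for some }r\in[t,t']\big\}.
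\]
It is a \emph{$p$-path} if for every $\varepsilon>0$ it is $(\varepsilon,T)$-accurate for some $T$. A path that is constant at an equilibrium of $p$ is accurate for all $\varepsilon$ and $T$.

For a learner, define for real times
\[
m_{t,t'}=\frac1{t'-t}\int_t^{t'}\delta_{z_{\lfloor r\rfloor}}\,dr,\qquad m_t=m_{0,t},
\]
and let $n_t$ be the projection of $m_t$ onto $\Pi$. Since $m_{t'}=(t/t')m_t+(1-t/t')m_{t,t'}$, the family $(n_t)$ is a path.

\begin{lemma}\label{avg}
For each $p$ and $\varepsilon>0$ there are $C,c>0$ with the following property. Let $T\ge1$ be an integer, and suppose that $\Delta_p(z_t,\mu_t)=0$ at all dates $t\ge T$. With probability at least $1-Ce^{-cT}$, the path $(n_t)$ is $(\varepsilon,T)$-accurate for $p$, and for all $t\ge T$,
\begin{equation}\label{close}
\|m_t-n_t\|\le\varepsilon,\qquad\int|\theta-b(n_t)|\,\mu_{\lfloor t\rfloor}(d\theta)\le\varepsilon.
\end{equation}
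\end{lemma}

\begin{proof}
\emph{Noise.} Let $(\psi_j)_{j\ge1}$ be dense in the unit ball of $C(S)$. The functions $\ln f_\theta(s'|z)$, the functions $2^{-j}\psi_j(s')$ and the zero function form a compact set $H\subset C(Z\times S)$. For $h\in H$ put
\[
N_t(h)=\int_0^t\Big[h(z_{\lfloor r\rfloor},s_{\lfloor r\rfloor+1})-\int h(z_{\lfloor r\rfloor},s')\,Q(ds'|z_{\lfloor r\rfloor})\Big]dr.
\]
This is the linear interpolation of a martingale with increments bounded by $2\|h\|_\infty$. Fix $\xi>0$. Apply the Azuma--Hoeffding inequality with threshold $\xi/2$ to a finite $\xi/4$-net of $H$, and sum over integers $t\ge T$. The event
\[
|N_t(h)|\le\xi t\quad\text{for all real }t\ge T\text{ and all }h\in H
\]
then has probability at least $1-Ce^{-cT}$. We show that the conclusions hold on this event when $\xi$ is small and $T$ is large. Small $T$ are covered by enlarging $C$. Below, $o(1)$ denotes a bound that vanishes as $\xi\to0$ and $T\to\infty$, uniformly over such histories and over times after $T$.

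\emph{Stationarity.} The function $\sigma(m)=\sup_j2^{-j}|\int\psi_j\,d(m_S-mQ)|$ is continuous and vanishes exactly on $\Pi$. The differences $\psi_j(s_{\lfloor r\rfloor})-\psi_j(s_{\lfloor r\rfloor+1})$ telescope, so
\begin{equation}\label{stat}
\sigma(m_{t,t'})\le\frac{1+2\xi t'}{t'-t}\qquad\text{if }T\le t<t',\text{ or if }t=0\text{ and }t'\ge T.
\end{equation}
In particular $\sigma(m_t)=o(1)$. By compactness, $\|m_t-n_t\|=o(1)$.

\emph{Beliefs.} At an integer $t\ge T$, the average log-likelihood of $\theta$ is
\[
-K(m_t,\theta)+N_t(\ln f_\theta)/t=-K(n_t,\theta)+o(1),
\]
uniformly in $\theta$. Fix $\zeta>0$. By compactness and uniqueness of the best fit, there is $\gamma>0$ such that $K(n,\theta)-K(n,b(n))\ge4\gamma$ whenever $n\in\Pi$ and $|\theta-b(n)|\ge\zeta$. The same difference is at most $\gamma$ on a ball around $b(n)$ whose radius does not depend on $n$. By full support and compactness, all these balls have prior mass at least some $\pi>0$. Once the $o(1)$ term is at most $\gamma$, Bayes' rule gives
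\[
\mu_t\{\theta:|\theta-b(n_t)|\ge\zeta\}\le e^{-\gamma t}/\pi.
\]
Since $\zeta$ is arbitrary and $\|n_t-n_{\lfloor t\rfloor}\|\le1/T$, the integral in (\ref{close}) is $o(1)$.

\emph{Blocks.} The function $\Psi(\theta,m)=\sigma(m)+\int\Delta_p(z,\delta_\theta)\,m(dz)$ is continuous on $\Theta\times\M(Z)$ and vanishes exactly on the graph of $F_p$. So there is $\chi>0$ such that $\Psi(\theta,m)\le\chi$ implies $\|m-w\|\le\varepsilon/4$ for some $w\in F_p(\theta')$ with $|\theta'-\theta|\le\varepsilon$. By uniform continuity, there is $\zeta>0$ such that
\[
\int|\theta'-\theta|\,\mu(d\theta')\le\zeta\quad\Longrightarrow\quad|\Delta_p(z,\mu)-\Delta_p(z,\delta_\theta)|\le\chi/2\ \text{ for all }z.
\]
Fix $\lambda>1$ with $1-1/\lambda\le\varepsilon/4$ and $\omega(1-1/\lambda)\le\zeta/2$.

Take $\xi$ small and $T$ large, and let $r\ge T$. For $\tau\in[r,\lambda r]$, the previous step gives $\int|\theta-b(n_r)|\,\mu_{\lfloor\tau\rfloor}(d\theta)\le\zeta$. The chosen action has zero regret at $\mu_{\lfloor\tau\rfloor}$, so it has regret at most $\chi/2$ at $\delta_{b(n_r)}$. By (\ref{stat}), also $\sigma(m_{r,\lambda r})\le\chi/2$. Hence $\Psi(b(n_r),m_{r,\lambda r})\le\chi$.

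Now cut $[t,t']$ into blocks $[\lambda^jt,\lambda^{j+1}t]$ and a remainder of length at most $(1-1/\lambda)t'$. Write $m_{t'}$ as the weighted average of $m_t$ and the frequencies on these pieces. Replace each block frequency by the measure $w$ just obtained, and the frequency on the remainder by any element of $F_p(b(n_t))$. Replace $m_t$ by $n_t$, and $m_{t'}$ by $n_{t'}$. Each of these four operations costs at most $\varepsilon/4$, which gives (\ref{acc}).
\end{proof}

The hypothesis of Lemma \ref{avg} persists when $T$ increases. Hence, almost surely, the learner's path is a $p$-path and both quantities in (\ref{close}) tend to zero. Her frequency and posterior mean then have the same limit points as $n_t$ and $b(n_t)$.

\begin{lemma}\label{hull}
Let $(n_t)$ be a $p$-path. If a closed convex set $D\subset\Pi$ contains $F_p(\theta)$ for every limit point $\theta$ of $b(n_t)$, then it contains every limit point of $n_t$.
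\end{lemma}

\begin{proof}
Fix $\eta>0$, and let $D_\eta$ be the convex set of points within $\eta$ of $D$. Since $F_p$ has a compact graph, $F_p(\theta)\subset D_\eta$ on a neighborhood of the limit set of $b(n_t)$. For small $\varepsilon\le\eta$ and large $t$, the measure $w$ in (\ref{acc}) thus lies in $D_\eta$ for every $t'\ge t$. Letting $t'\to\infty$ puts every limit point within $2\eta$ of $D$.
\end{proof}

The next two lemmas treat $d=1$. Write $y_t=b(n_t)$. Call $v\in\R$ a \emph{floor of width $r$} for $p$ if $b\ge v$ on $F_p(\theta)$ for all $\theta\in\Theta$ with $|\theta-v|\le r$. Define a \emph{ceiling} by the inequality $b\le v$.

\begin{lemma}\label{scalar}
Let $d=1$ and let $(n_t)$ be a $p$-path. The following statements and their mirror images hold.
\begin{enumerate}
\item[(i)] Let $v$ be a floor of width $r$, and let the path be $(\varepsilon,T)$-accurate with $\varepsilon+\omega(\varepsilon)<r/2$. If $y_t\ge v$ for some $t\ge T$, then $y_{t'}>v-r/2$ for all $t'\ge t$.
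\item[(ii)] If $b\ge v$ on $F_p(\theta)$ for all $\theta\in\Theta\cap(v-r,v)$, and $\limsup y_t>v-r$, then $\liminf y_t\ge v$.
\item[(iii)] Every limit point of $y_t$ belongs to $E_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K$ is affine in $m$, the level sets of $b$ are convex. A continuous function on a segment whose level sets are intervals is monotone. Hence the sets $\{b\ge v\}$ and $\{b\le v\}$ are convex.

(i) Otherwise there are $T\le t_1<t_2$ with $y_{t_1}=v$, $y_{t_2}=v-r/2$, and $y$ between these values on $[t_1,t_2]$. The measure $w$ that (\ref{acc}) provides for this interval satisfies $b(w)\ge v$. So $n_{t_2}$ is within $\varepsilon$ of $\{b\ge v\}$. Then $y_{t_2}\ge v-\omega(\varepsilon)>v-r/2$, a contradiction.

(ii) Every $v'\in(v-r,v)$ is a floor of every small width. By (i), $\limsup y_t>v'$ implies $\liminf y_t\ge v'$. So either $\liminf y_t\ge v$, or $y_t$ converges to a point of $(v-r,v)$. Lemma \ref{hull} with $D=\{b\ge v\}$ excludes the second case.

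(iii) Suppose that a limit point $v$ is not in $E_p$. The compact interval $b(F_p(v))$ then misses $v$; say it lies above $v$. Since $F_p$ has a compact graph, there is $r>0$ such that $b\ge v+r$ on $F_p(\theta)$ whenever $|\theta-v|<r$. By (ii), $\liminf y_t\ge v+r$, a contradiction.
\end{proof}

\begin{lemma}\label{cmp1}
Let $d=1$, let Assumption \ref{a3} hold, and let the shock from $p$ to $p'$ be strict with margin $\kappa$. Let $(n_t)$ be a $p$-path and $(n'_t)$ a $p'$-path, both $(\varepsilon,T)$-accurate, where $\varepsilon+\omega(\varepsilon)<\kappa/8$. If $y_T\le y'_T+\varepsilon$, then $\limsup y_t\le\liminf y'_t$.
\end{lemma}

\begin{proof}
The limit sets of $y_t$ and $y'_t=b(n'_t)$ are intervals $[a,A]\subset E_p$ and $[a',A']\subset E_{p'}$, by continuity and Lemma \ref{scalar}(iii).

\emph{Step 1: $A'>a-\kappa$.} Suppose not. Since $A'\in E_{p'}$, (\ref{margin}) gives $b\le A'$ on $F_p(\theta)$ for $|\theta-A'|\le\kappa$. So $A'+\kappa/2$ is a ceiling of width $\kappa/4$ for $p$. If $y_T\le A'+\kappa/2$, then Lemma \ref{scalar}(i) gives $a\le A'+5\kappa/8$, contrary to the supposition. Hence $y_T>A'+\kappa/2$. Symmetrically, $y'_T<a-\kappa/2$. Therefore
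\[
A'+\kappa/2<y_T<a-\kappa/2+\varepsilon.
\]
By (\ref{margin}), every value of $b$ on $F_p(\theta)$ is at most every value of $b$ on $F_{p'}(\theta')$ when $\theta$ and $\theta'$ are within $\kappa/2$ of $y_T$. So either $y_T$ is a ceiling of width $\kappa/4$ for $p$, or $y_T-\varepsilon$ is a floor of width $\kappa/4$ for $p'$. By Lemma \ref{scalar}(i), the first case gives $a\le y_T+\kappa/8$, and the second gives $A'\ge y_T-\varepsilon-\kappa/8$. Both contradict the display.

\emph{Step 2: $a'\ge A$.} For $v\in[a,A]$, (\ref{margin}) gives $b\ge v$ on $F_{p'}(\theta)$ whenever $|\theta-v|\le\kappa$. By Lemma \ref{scalar}(ii), $A'>v-\kappa$ implies $a'\ge v$. Taking $v=a$ gives $a'\ge a$. If $a'<A$, taking $v=\min\{A,a'+\kappa/2\}$ gives $a'\ge v>a'$, which is impossible.
\end{proof}

For the case of positive feedback, define on $\Pi\times\Pi$
\[
\rho(n,n')=\min\{\|n-w\|+\|n'-w'\|:w,w'\in\Pi,\ w\preceq w'\}.
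\]
As the distance to a compact convex set, $\rho$ is convex and $1$-Lipschitz in each argument. It vanishes exactly when $n\preceq n'$. Also $b(n)\le b(n')+2\omega(\rho(n,n'))\one$.

\begin{lemma}\label{cmp2}
Let feedback be positive, let Assumption \ref{a3} hold, and let the shock from $p$ to $p'$ be strict with margin $\kappa$. Fix $\alpha\in(0,1)$ with $\omega(3\alpha)\le\kappa/4$. Let $(n_t)$ be a $p$-path and $(n_t')$ a $p'$-path, both $(\varepsilon,T)$-accurate, where $\varepsilon\le\kappa/4$ and $3\varepsilon<\alpha^2$. If $\rho(n_T,n'_T)\le\varepsilon$, then $\rho(n_t,n'_t)\le3\varepsilon/\alpha$ for all $t\ge T$, and every limit point of $n'_t$ dominates every limit point of $n_t$.
\end{lemma}

\begin{proof}
\emph{Step 1: contraction, also across different dates.} Put $\lambda=1/(1-\alpha)$. Let $t,\tau\ge T$ and $1\le\ell\le\lambda$, and suppose that $\rho(n_t,n'_\tau)\le\alpha$. For $r\in[t,\ell t]$ and $r'\in[\tau,\ell\tau]$ we have $\rho(n_r,n'_{r'})\le3\alpha$. So if $|\theta-b(n_r)|\le\varepsilon$ and $|\theta'-b(n'_{r'})|\le\varepsilon$, then $\theta\le\theta'+\kappa\one$. By (\ref{margin}), the measures $w$ and $w'$ that (\ref{acc}) provides for the two intervals satisfy $w\preceq w'$. Convexity of $\rho$ gives
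\begin{equation}\label{contract}
\rho(n_{\ell t},n'_{\ell\tau})\le\rho(n_t,n'_\tau)/\ell+2\varepsilon.
\end{equation}

\emph{Step 2: equal dates.} By (\ref{contract}), $\rho(n_t,n'_t)\le3\varepsilon$ on $[T,\lambda T]$. We have $3\varepsilon/\alpha<\alpha$ and $(1-\alpha)3\varepsilon/\alpha+2\varepsilon\le3\varepsilon/\alpha$. Induction with $\ell=\lambda$ therefore gives $\rho(n_t,n'_t)\le3\varepsilon/\alpha$ for all $t\ge T$. Let $L$ and $L'$ be the limit sets of the two paths. It follows that $\rho<\alpha$ at some point of $L\times L'$.

\emph{Step 3: $\rho$ takes no value in $(0,\alpha)$ on $L\times L'$.} Let $(w,w')\in L\times L'$ satisfy $\rho(w,w')<\alpha$. Take any $\eta>0$ with
\[
\eta\le\kappa/4,\qquad6\eta\le\alpha^2,\qquad\rho(w,w')+2\eta\le\alpha.
\]
Both paths are $(\eta,T')$-accurate for some $T'$, so (\ref{contract}) holds after $T'$ with $\eta$ in place of $\varepsilon$.

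Choose $t_j\to\infty$ with $n_{t_j}\to w$. Passing to a subsequence, we may assume that the fractional parts of $\log_\lambda t_j$ converge and that the integer parts increase strictly. Then $\lambda^{N_j}t_j/t_{j+1}\to1$ for some integers $N_j\ge1$. Hence there are $t\ge T'$ and an integer $N\ge1$ such that $n_t$ and $n_{\lambda^Nt}$ are both within $\eta$ of $w$. Choose $\tau\ge T'$ and $N'\ge1$ in the same way for $(n'_t)$ and $w'$. Define the periodic sequence
\[
\rho_j=\rho\big(n_{\lambda^{j\bmod N}t},\ n'_{\lambda^{j\bmod N'}\tau}\big),\qquad j\ge0.
\]
Returning to the start of a loop moves an argument by at most $2\eta$. So, by (\ref{contract}), $\rho_j\le\alpha$ implies
\[
\rho_{j+1}\le(1-\alpha)\rho_j+6\eta\le\alpha.
\]
Since $\rho_0\le\alpha$, this holds for all $j$. By periodicity, $\max_j\rho_j\le6\eta/\alpha$. Thus $\rho(w,w')\le2\eta+6\eta/\alpha$, and letting $\eta\to0$ gives $\rho(w,w')=0$.

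\emph{Step 4: connectedness.} The limit set of a continuous curve in a compact metric space is connected. Hence $\rho(L\times L')$ is an interval. By Steps 2 and 3, it is $\{0\}$.
\end{proof}

\subsection*{(ii) Proofs for Theorems \ref{static} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{static}]
The set $E_p$ is compact, because $F_p$ has a compact graph and $b$ is continuous.

\emph{The case $d=1$.} The set $I=b(\Pi)$ is a compact interval, and $b(F_p(\theta))=[b(\nl_p(\theta)),b(\nh_p(\theta))]$. For $v\le v'$ in $I$,
\begin{equation}\label{ivt}
b(\nh_p(v))\ge v\ \text{ and }\ b(\nl_p(v'))\le v'\quad\Longrightarrow\quad E_p\cap[v,v']\ne\emptyset.
\end{equation}
Indeed, the subsets of $[v,v']$ on which $b(\nh_p(\theta))\ge\theta$ and $b(\nl_p(\theta))\le\theta$ are nonempty, are closed because the graph of $F_p$ is compact, and cover the interval. So they intersect.

Taking $[v,v']=I$ shows that $E_p\neq\emptyset$. If $v\in E_p$ and the shock to $p'$ is positive, then $b(\nh_{p'}(v))\ge b(\nh_p(v))\ge v$ by Lemma \ref{order}. By (\ref{ivt}), $E_{p'}$ meets $[v,\max I]$. So the greatest model rises, and symmetrically so does the least. The claim about limit points follows from Lemmas \ref{avg} and \ref{scalar}(iii).

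\emph{Positive feedback.} The map $\Phi_p=b\circ\nl_p$ is increasing on $\Theta$. Let $v_0\in\Theta$ satisfy $v_0\le\Phi_p(v_0)$, and put $v_{k+1}=\Phi_p(v_k)$. Then $v_k$ increases to some $v_\infty$, and $\nl_p(v_k)$ increases to some $n$. By continuity $b(n)=v_\infty$, and by the closed graph $n\in F_p(v_\infty)$. So $n$ is an equilibrium. We record two facts.

(A) \emph{Every equilibrium $m$ at $p$ with $b(m)\ge v_0$ satisfies $m\succeq n$ and $b(m)\ge v_\infty$.} If $b(m)\ge v_k$, then $m\succeq\nl_p(b(m))\succeq\nl_p(v_k)$, so $b(m)\ge v_{k+1}$. The claim follows by induction.

(B) \emph{If all limit points of $b(n_t)$ along a $p$-path are at least $v_0$, then they are at least $v_\infty$.} If they are at least $v_k$, Lemma \ref{hull} with $D=\{m\in\Pi:m\succeq\nl_p(v_k)\}$ shows that they are at least $v_{k+1}$.

Taking $v_0=\min\Theta$ gives the least equilibrium, the least model, and the lower bound on limit points. A positive shock raises every $v_k$ and every $\nl_p(v_k)$, by Lemma \ref{order} and induction, so it raises their limits. The greatest elements are symmetric.
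\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(n_t)$ and $(n^T_t)$ be the paths of the baseline learner and the $(p,T)$-learner. They agree at $t=T$. We discard the null event on which the consequences stated after Lemma \ref{avg} fail. In particular, $\theta^+=\limsup b(n_t)$.

\emph{Step 1: the function $e$.} If $d=1$, then $\theta^+\in E_0$ by Lemma \ref{scalar}(iii), so $b(\nh_p(\theta^+))\ge\theta^+$. By (\ref{ivt}) and compactness, $e(p)$ exists. For $p'>p$ we have $b(\nl_p(e(p')))\le b(\nl_{p'}(e(p')))\le e(p')$. By (\ref{ivt}), $E_p$ meets $[\theta^+,e(p')]$, so $e(p)\le e(p')$.

Under positive feedback, $\theta^+$ is the join of $d$ limit points of $b(n_t)$, so it lies in $\Theta$. Let $p>0$, $\theta'\ge\theta^+$ and $w'\in F_p(\theta')$. By (\ref{margin}), the set $D=\{w\in\Pi:w\preceq w'\}$ contains $F_0(\theta)$ for all $\theta\le\theta^+$. Lemma \ref{hull} gives
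\begin{equation}\label{below}
w\preceq w'\quad\text{for every limit point $w$ of }n_t.
\end{equation}
Taking $w'=\nl_p(\theta^+)$ and applying $b$ yields $\theta^+\le\Phi_p(\theta^+)$. By fact (A), $e(p)$ exists and equals $\lim_k\Phi_p^k(\theta^+)$. It is increasing in $p$ because $\Phi_p$ is.

In both cases, $e_i(p)=\min\{v_i:v\in E_p,\ v\ge\theta^+\}$ is lower semicontinuous in $\theta^+$, so $e(p)$ is measurable.

\emph{Step 2: part (a).} Fix $\varepsilon$ small enough for Lemma \ref{cmp1} or Lemma \ref{cmp2}, applied to the shock from $0$ to $p$. By Lemma \ref{avg} and a union bound, both paths are $(\varepsilon,T)$-accurate with probability at least $1-Ce^{-cT}$. (Taking $C\ge1$ covers $T=0$.) On this event, the comparison lemma shows that all limit points of $b(n^T_t)$ are at least $\theta^+$. If $d=1$, they lie in $E_p$ by Lemma \ref{scalar}(iii), so they are at least $e(p)$. Under positive feedback, the same follows from fact (B) with $v_0=\theta^+$.

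\emph{Step 3: part (b).} Now fix $\varepsilon$ for the shock from $p$ to $p'$. By Lemma \ref{avg} and the Borel--Cantelli lemma, almost surely $(n^T_t)$ is $(\varepsilon,T)$-accurate for all large $T$. Fix such a realization, and let $n^*$ be an equilibrium at $p'$ with $b(n^*)=e(p')$.

If $d=1$, then $b(n_T)\le b(n^*)+\varepsilon$ for all large $T$, since $\theta^+\le e(p')$. Under positive feedback, (\ref{below}) at $p'$ with $w'=n^*$ gives $\rho(n_T,n^*)\le\varepsilon$ for all large $T$. Since $n^T_T=n_T$, the comparison lemma applies to $(n^T_t)$ and the constant $p'$-path $n^*$. It gives $\limsup_tb(n_t^T)\le e(p')$.

\emph{Step 4: part (c).} The function $p\mapsto\mathbb E[\one\cdot e(p)]$ is increasing, so it has at most countably many discontinuities. Let $p$ be an interior point of $P$ at which it is continuous, and let $p_j\downarrow p$ with $p_j>p$. The decreasing limit of $e(p_j)$ is at least $e(p)$ and has the same expected coordinate sum. It therefore equals $e(p)$ almost surely. By (a), the Borel--Cantelli lemma and (b), almost surely, for each $j$ and all large $T$,
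\[
e(p)\le\liminf_t\theta_t^{p,T}\le\limsup_t\theta_t^{p,T}\le e(p_j).
\]
Letting $j\to\infty$ proves (c).
\end{proof}

\subsection*{(iii) Proofs for Theorems \ref{freq} and \ref{neg}}

\begin{proof}[Proof of Theorem \ref{freq}]
Fix $\alpha$ as in Lemma \ref{cmp2}, and let $\varepsilon$ be small. With probability at least $1-Ce^{-cT}$, the conclusions of Lemma \ref{avg} hold for both learners. Lemma \ref{cmp2} then gives (a). It also shows that, for each $t\ge T$, there are $w\preceq w'$ in $\Pi$ within $3\varepsilon/\alpha$ of $n_t$ and $n^T_t$. By (\ref{close}), the two frequencies are within $\varepsilon+3\varepsilon/\alpha$ of $w$ and $w'$. The two posterior means are within $\varepsilon+\omega(3\varepsilon/\alpha)$ of $b(w)\le b(w')$. Since $m\mapsto\int\varphi\,dm$ is increasing and uniformly continuous, (b) holds for $t\ge T$ when $\varepsilon$ is small enough. At earlier dates the learners coincide.
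\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Let $m$ and $m'$ be equilibria at $0$ and $p$, with models $\theta$ and $\theta'$. If $\theta'\le\theta$, negative feedback and strictness give
\[
\gu_0(\cdot,\theta)\le\gu_0(\cdot,\theta')\le\gl_p(\cdot,\theta').
\]
By Lemma \ref{order}, $m\preceq m'$, and so $\theta\le\theta'$. Thus $\theta\le\theta'$ in every case, which is $\max E_0\le\min E_p$. The claim about learners follows from Lemmas \ref{avg} and \ref{scalar}(iii). Finally, $m'\preceq m$ implies $\theta'\le\theta$, hence $m\preceq m'$, and therefore $m=m'$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acemoglu, D., and M. K. Jensen (2015): ``Robust Comparative Statics in Large Dynamic Economies,'' \emph{Journal of Political Economy}, 123, 587--640.
\item Bena\"im, M., and M. Faure (2012): ``Stochastic Approximation, Cooperative Dynamics and Supermodular Games,'' \emph{Annals of Applied Probability}, 22, 2133--2164.
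\item Bena\"im, M., J. Hofbauer, and S. Sorin (2005): ``Stochastic Approximations and Differential Inclusions,'' \emph{SIAM Journal on Control and Optimization}, 44, 328--348.
\item Berk, R. H. (1966): ``Limiting Behavior of Posterior Distributions When the Model Is Incorrect,'' \emph{Annals of Mathematical Statistics}, 37, 51--58.
\item Che, Y.-K., J. Kim, and F. Kojima (2019): ``Monotone Comparative Statics without Lattices,'' arXiv:1911.06442.
\item Echenique, F. (2002): ``Comparative Statics by Adaptive Dynamics and the Correspondence Principle,'' \emph{Econometrica}, 70, 833--844.
\item Echenique, F., and A. Li (2025): ``Implicit Incentive Provision with Misspecified Learning: Theory and Application to Discrimination,'' arXiv:2512.01129.
\item Esponda, I., and D. Pouzo (2016): ``Berk--Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models,'' \emph{Econometrica}, 84, 1093--1130.
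\item Esponda, I., and D. Pouzo (2021): ``Equilibrium in Misspecified Markov Decision Processes,'' \emph{Theoretical Economics}, 16, 717--757.
\item Esponda, I., and D. Pouzo (2025): ``Berk--Nash Rationalizability,'' arXiv:2505.20708.
\item Esponda, I., D. Pouzo, and Y. Yamamoto (2021): ``Asymptotic Behavior of Bayesian Learners with Misspecified Models,'' \emph{Journal of Economic Theory}, 195, 105260.
\item Ghosh, A. (2024): ``Robust Comparative Statics with Misspecified Bayesian Learning,'' arXiv:2407.17037, version of March 14, 2025.
\item Hirsch, M. W. (1985): ``Systems of Differential Equations That Are Competitive or Cooperative II: Convergence Almost Everywhere,'' \emph{SIAM Journal on Mathematical Analysis}, 16, 423--439.
\item Hopenhayn, H. A., and E. C. Prescott (1992): ``Stochastic Monotonicity and Stationary Distributions for Dynamic Economies,'' \emph{Econometrica}, 60, 1387--1406.
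\item Kamae, T., U. Krengel, and G. L. O'Brien (1977): ``Stochastic Inequalities on Partially Ordered Spaces,'' \emph{Annals of Probability}, 5, 899--912.
\item Kwong, K.-S. (2014): ``A Correspondence Principle for Cooperative Differential Equations,'' \emph{Journal of Economic Theory}, doi:10.1016/j.jet.2013.10.004.
\item Milgrom, P., and J. Roberts (1990): ``Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities,'' \emph{Econometrica}, 58, 1255--1277.
\item Milgrom, P., and J. Roberts (1994): ``Comparing Equilibria,'' \emph{American Economic Review}, 84, 441--459.
\item Samuelson, P. A. (1947): \emph{Foundations of Economic Analysis}, Harvard University Press.
\item Vives, X. (1990): ``Nash Equilibrium with Strategic Complementarities,'' \emph{Journal of Mathematical Economics}, 19, 305--321.
\end{list}}

\end{document}
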